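# Barycentric ReLU Lagrangian Cuts: Strong Duality on Simplices for Stochastic Mixed Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Xie (2024) proved that their ReLU Lagrangian dual yields a tight cut at any single first-stage decision of a two-stage stochastic mixed integer program. We extend this duality from points to simplices. With $k$ continuous first-stage variables, we obtain a cut with $k+1$ kinks and closed-form coefficients that is tight at all feasible vertices of a simplex, one of which can be prescribed. Finitely many such cuts close the optimality gap exactly, even for discontinuous recourse functions. For fixed $k$, it suffices to use $O((B+1)^{n_1}B^k\Delta^{k(k+1)})$ cuts, where $n_1$ counts the integer first-stage variables, $B$ bounds the first-stage variables, and $\Delta$ is a subdeterminant bound. This order is optimal. Moreover, neither cuts with $k$ kinks nor the original ReLU Lagrangian cuts can always close the gap with finitely many cuts.

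*Key words:* stochastic mixed integer programming; ReLU Lagrangian cuts; strong duality; hyperplane arrangements.

## 1. Introduction

This paper concerns the two-stage stochastic mixed integer program (SMIP)

$$v^*=\min_{x\in\bar X}\{c^\top x+\mathcal Q(x)\},\qquad \mathcal Q(x)=\sum_{s\in[N]}p_sQ_s(x),\tag{1}$$

where $\bar X=\{x\in\mathbb Z^{n_1}\times\mathbb R^{k}:Ax\ge b\}$. Scenario $s$ has probability $p_s$ and recourse function

$$Q_s(x)=\min_{y\in\mathbb Z^{m_1}\times\mathbb R^{m_2}}\{(q^s)^\top y:W^sy\ge h^s-T^sx\}.\tag{2}$$

The data are rational, and we work under the assumptions of Deng and Xie (2024).

**Assumption 1.** Problem (2) is feasible for all $x\in\bar X$ and $s\in[N]$.

**Assumption 2.** A rational number $L$ satisfies $Q_s\ge L$ on $\bar X$ for all $s\in[N]$.

**Assumption 3.** The set $\bar X$ is bounded and nonempty.

After scaling rows and translating by an integer vector, we may take $A,b,W^s,T^s,h^s$ integral and $\bar X\subseteq[0,B]^n$, where $n=n_1+k$ and $B$ is a positive integer. We assume $k\ge1$, since otherwise $\bar X$ is finite.

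### 1.1. Related literature

Integer L-shaped cuts (Laporte and Louveaux 1993) and Lagrangian cuts (Zou et al. 2019) are tight when the first stage is binary. For a mixed integer first stage, Ahmed et al. (2022) obtain tight nonconvex cuts from the exact augmented Lagrangian duality of Feizollahi et al. (2017). An exact penalty has polynomial encoding length (Gu et al. 2020) and can be found in polynomial time (Lefebvre and Schmidt 2024). The closest work to ours is Deng and Xie (2024). They express nonanticipativity through ReLU functions and prove strong duality with closed-form multipliers. Applied to (2), each of these duality theorems guarantees tightness at one point, with multipliers that depend on that point.

Pointwise tightness suffices for finite convergence when there are finitely many states; see Qu et al. (2026) for a recent example. With continuous states, the guarantees for normalized ReLU cuts (Bansal and Küçükyavuz 2026a,b) and for scaled cuts (van der Laan and Romeijnders 2024) hold in the limit or up to a tolerance. Zhang and Jiang (2026) prove strong duality for (1) with arbitrary functions as multipliers, and approximate these functions in the limit.

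Finite solvability of (1) is not itself new. For pure integer recourse, Schultz et al. (1998) and Ahmed et al. (2004) exploit regions on which $\mathcal Q$ is constant. For mixed integer recourse, Ralphs and Hassanzadeh (2014) use dual functions of branch-and-bound trees, whose size grows with the tree. We ask what can be achieved when each cut has a bounded number of kinks.

Our proofs borrow three ideas. Lemma 1 combines the basis decomposition of parametric linear programs (Walkup and Wets 1969) with the integrality structure used by Schultz et al. (1998). Underestimating a concave function by interpolation on a simplex is classical (Horst 1976). Section 3.2 adapts the Diophantine decomposition of Frank and Tardos (1987).

### 1.2. Summary of contributions

1. We strengthen the duality theorem of Deng and Xie under the same assumptions (Theorem 1). One multiplier is optimal throughout a simplex and closes the duality gap at all of its feasible vertices. The cut has $k+1$ kinks, compared with their $n_1+k$. Its coefficients are explicit and involve no extreme points of a mixed integer hull.

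2. We give a finite family of these cuts, with uniformly bounded multipliers, that recovers the convex hull of the epigraph of $\mathcal Q$ (Theorem 2). The bound on its size depends on the scenarios only through $\Delta$. A finitely convergent method can generate each cut in polynomial time from $k+1$ recourse values per scenario (Proposition 3).

3. We prove matching lower bounds. The original ReLU Lagrangian cuts can fail to close the gap finitely, even with a unique optimal solution (Example 2). The number $k+1$ of kinks cannot be reduced, and our number of cuts is optimal up to a factor depending only on $k$ (Theorem 3).

**Organization.** Section 2 develops the duality theorem. Section 3 treats finite families of cuts, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are collected in Appendix A.

**Notation.** We write $x=(z,\xi)\in\mathbb Z^{n_1}\times\mathbb R^k$. Subscripts $Z$ and $C$ select the columns or entries belonging to integer and continuous variables. We put $t^+=\max\{t,0\}$, $t^-=\max\{-t,0\}$ and $[N]=\{1,\dots,N\}$. Epigraphs are taken over $\bar X$. The *denominator* of a rational vector $u$ is the least positive integer $D$ with $Du$ integral. Faces of a hyperplane arrangement are closed, and its *cells* are its full-dimensional faces.

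## 2. Barycentric ReLU Lagrangian Cuts

We first recall the existing theorem, then identify regions on which every $Q_s$ is concave, and finally build a dual on those regions.

### 2.1. Preliminary: coordinate ReLU Lagrangian cuts

**Definition 1 (ReLU cuts).** A ReLU cut of *width* at most $w$ is an inequality

$$\theta\ge\psi(x)=\ell_0(x)+\sum_{j\in[w]}\pi_j\ell_j(x)^+$$

with affine functions $\ell_0,\dots,\ell_w$. It is *valid* for scenario $s$ if $\psi\le Q_s$ on $\bar X$, and *tight* at $\hat x$ if $\psi(\hat x)=Q_s(\hat x)$.

The width counts kinks, and hence the binary variables in the usual mixed integer formulation of the cut. Since $t^-=t^+-t$, the terms $\ell_j^+$ and $\ell_j^-$ share one kink.

Deng and Xie obtain cuts of width at most $n$ from the dual

$$\sup_{\pi^+,\pi^-\in\mathbb R^n}\ \inf_{x\in\bar X}\Big\{Q_s(x)-\sum_{i\in[n]}\pi_i^+(x_i-\hat x_i)^+-\sum_{i\in[n]}\pi_i^-(x_i-\hat x_i)^-\Big\}.\tag{3}$$

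**Proposition 1 (Deng and Xie 2024, Theorem 1).** *For $\hat x\in\bar X$, the value of (3) is $Q_s(\hat x)$. It is attained by $\pi^+=\pi^-=-\rho\mathbf 1$ whenever $\rho\ge(Q_s(\hat x)-L)/d$. Here $d$ is the least positive value of $\|x-\hat x\|_1$ over the extreme points of*

$$\operatorname{conv}\{(x,y,\omega):x\in\bar X,\ y\text{ is feasible in (2)},\ \|x-\hat x\|_1\le\omega\}.$$

The next example shows that a uniform version of this result cannot require tightness everywhere.

**Example 1.** Let $\bar X=[0,1]$ and $Q_s(x)=\min\{y\in\mathbb Z:y\ge x\}$. A valid cut that is tight at $1/D$ drops by at least one between $1/D$ and $0$. So no uniformly Lipschitz family of valid cuts contains a tight cut at every point. ⋄

### 2.2. Concavity on the cells of an arrangement

Let $\Delta$ be any positive integer that bounds the absolute values of

- the entries of $A_C$, and
- the subdeterminants of $[W_C^s\ \ T_C^s]$ that use exactly one column of $T^s_C$, for all $s\in[N]$.

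If $\alpha\ge1$ is an integer bounding the entries of these matrices in absolute value, one may take $\Delta=(m_2+1)!\,\alpha^{m_2+1}$. For pure integer recourse this is $\Delta=\alpha$. Define the following locally finite arrangement in $\mathbb R^k$:

$$\mathcal H=\big\{\{\xi:a^\top\xi=\beta\}:\ a\in\mathbb Z^k,\ 0<\|a\|_\infty\le\Delta,\ \beta\in\mathbb Z\big\}.$$

For $k=1$, its cells are the intervals between consecutive Farey fractions of order $\Delta$.

**Definition 2 (Unsplit sets).** A subset of $\mathbb R^k$ is *unsplit* if no hyperplane of $\mathcal H$ has points of the set strictly on both sides.

The convex hull of an unsplit set is unsplit. Every unsplit set lies in a unit cube with integer corners, because $\mathcal H$ contains the hyperplanes $\xi_i=\beta$.

**Lemma 1.** *Let $\{\eta_1,\dots,\eta_t\}$ be unsplit, and let $\xi=\sum_i\mu_i\eta_i$ with all $\mu_i>0$ and $\sum_i\mu_i=1$. If $(z,\xi)\in\bar X$, then $(z,\eta_i)\in\bar X$ for every $i$, and*

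$$Q_s(z,\xi)\ge\sum_i\mu_iQ_s(z,\eta_i)\qquad\text{for all }s\in[N].$$

*Proof.* In Appendix A.1. □

The lemma already gives an explicit replacement for $d$ in Proposition 1.

**Corollary 1.** *If $\hat x\in\bar X$ has denominator $D$, then $\pi^+=\pi^-=-D\Delta\,(Q_s(\hat x)-L)\mathbf 1$ is optimal for (3).*

*Proof.* In Appendix A.2. □

Example 1 shows that the linear growth in $D$ is unavoidable.

### 2.3. Strong duality on simplices

**Definition 3 (Admissible simplices).** Let $\hat z\in\mathbb Z^{n_1}$, let $u_0,\dots,u_k\in\mathbb R^k$ be affinely independent, and put $v_j=(\hat z,u_j)$. The simplex $\sigma=\operatorname{conv}\{v_0,\dots,v_k\}$ is *admissible* if $\{u_0,\dots,u_k\}$ is unsplit and $\sigma$ meets $\bar X$.

Fix such a simplex and let $J=\{j:v_j\in\bar X\}$. By Lemma 1, $\sigma\cap\bar X=\operatorname{conv}\{v_j:j\in J\}$. Define affine functions $\lambda_0,\dots,\lambda_k$ of $x=(z,\xi)$ by

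$$\sum_{j=0}^k\lambda_j(x)=1,\qquad \sum_{j=0}^k\lambda_j(x)u_j=\xi+\Big(\sum_{i\in[n_1]}(B+2)^i(z_i-\hat z_i)\Big)e_1,\tag{4}$$

where $e_1$ is the first unit vector of $\mathbb R^k$. When $z=\hat z$, these are the barycentric coordinates of $\xi$. The last term of (4) is the familiar aggregation of bounded integer variables. It moves every other feasible value of $z$ away from the simplex, so the integer variables need no kinks of their own.

For $\hat x\in\sigma\cap\bar X$ and $x\in\bar X$, the constraint $x=\hat x$ is equivalent to

$$\lambda_j(x)^+=\lambda_j(\hat x),\qquad\lambda_j(x)^-=0,\qquad j=0,\dots,k.$$

Dualizing these equations gives the *barycentric ReLU Lagrangian dual*

$$\sup_{\pi^+,\pi^-\in\mathbb R^{k+1}}\ \inf_{x\in\bar X}\Big\{Q_s(x)-\sum_{j=0}^k\pi_j^+\big(\lambda_j(x)^+-\lambda_j(\hat x)\big)-\sum_{j=0}^k\pi_j^-\lambda_j(x)^-\Big\}.\tag{5}$$

Our main result solves (5) in closed form.

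**Theorem 1.** *Let Assumptions 1–3 hold and let $\sigma$ be admissible. There is a number $\Gamma\ge1$, depending only on $\sigma$ and $\Delta$, such that for every scenario $s$ the multipliers*

$$\pi_j^+=\begin{cases}Q_s(v_j)-L,&j\in J,\\0,&j\notin J,\end{cases}\qquad\quad\pi_j^-=-(1+\Gamma)\max_i\pi_i^+\tag{6}$$

*have the following properties.*

*(i) They define a valid cut of width at most $k+1$,*

$$\theta\ge\psi_s^\sigma(x):=L+\sum_{j=0}^k\pi_j^+\lambda_j(x)^++\sum_{j=0}^k\pi_j^-\lambda_j(x)^-.\tag{7}$$

*(ii) They are optimal for (5) simultaneously for all $\hat x\in\sigma\cap\bar X$, and the optimal value is*

$$\psi_s^\sigma(\hat x)=\sum_{j\in J}\lambda_j(\hat x)Q_s(v_j).$$

*In particular, strong duality holds and (7) is tight at every feasible vertex of $\sigma$.*

*(iii) If every $u_j$ is rational with denominator at most $D$, one may take $\Gamma=(k+1)!\,(2k\Delta D)^k$.*

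*Furthermore, every $\hat x=(\hat z,\hat\xi)\in\bar X$ is a vertex of an admissible simplex with $1+\dim\{\xi:(\hat z,\xi)\in\bar X\}$ feasible vertices.*

*Proof.* In Appendix A.3. □

We call (7) a *barycentric ReLU Lagrangian cut*. Its kinks do not depend on $s$, so the aggregated cut $\theta\ge\sum_sp_s\psi_s^\sigma(x)$ also has width at most $k+1$.

Theorem 1 implies strong duality and attainment in (3). Indeed, choose $\sigma$ with vertex $\hat x$ and let $\rho$ be a Lipschitz constant of $\psi_s^\sigma$. Then $Q_s(x)\ge Q_s(\hat x)-\rho\|x-\hat x\|_1$ on $\bar X$.

Tightness at a point inside $\sigma$ can also be enforced without weakening the bound on $\sigma$.

**Corollary 2.** *Let $\hat x\in\sigma\cap\bar X$. For each $j$ with $\lambda_j(\hat x)>0$, form $\sigma_j$ by replacing $v_j$ with $\hat x$. These simplices are admissible and cover $\sigma$. Each $\psi_s^{\sigma_j}$ is tight at $\hat x$ and is at least $\psi_s^\sigma$ on $\sigma_j\cap\bar X$.*

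*Proof.* In Appendix A.4. □

## 3. Finite Families of Cuts

We now apply Theorem 1 to a *cover*, meaning a finite family of admissible simplices whose union contains $\bar X$.

### 3.1. Exactness and the number of cuts

Every cover $\Sigma$ gives a cutting plane method.

**Algorithm 1 (Barycentric ReLU Lagrangian cuts for a two-stage SMIP).**

1. Start with the master problem $\min\{c^\top x+\theta:x\in\bar X,\ \theta\ge L\}$ and set $ub=+\infty$.
2. Solve the master problem, obtaining a solution $\hat x$ and the value $lb$. If $lb\ge ub$, return a point that attains $ub$.
3. Choose $\sigma\in\Sigma$ containing $\hat x$. Evaluate every $Q_s$ at the feasible vertices $v_j$ of $\sigma$, and set $ub\leftarrow\min\{ub,\ \min_{j\in J}(c^\top v_j+\mathcal Q(v_j))\}$.
4. Add the cut $\theta\ge\sum_sp_s\psi_s^\sigma(x)$ and go to Step 2.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) There is a cover with at most*

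$$K=(B+1)^{n_1}B^k\big[(2\Delta+1)^k(k\Delta+1)\big]^k$$

*simplices, all of whose vertices have denominator at most $k!\,\Delta^k$.*

*(ii) For any cover $\Sigma$, the function $\Phi=\max_{\sigma\in\Sigma}\sum_sp_s\psi_s^\sigma$ satisfies*

$$\operatorname{conv}(\operatorname{epi}\Phi)=\operatorname{conv}(\operatorname{epi}\mathcal Q).$$

*(iii) Algorithm 1 stops with $lb=ub=v^*$ after adding at most $|\Sigma|$ cuts.*

*Proof.* In Appendix A.5. □

By Theorem 1(iii), a single $\Gamma$ depending only on $k$ and $\Delta$ serves the whole cover in (i). This agrees with Example 1, because the cut in Step 4 need not be tight at $\hat x$. If that tightness is wanted, Step 4 can instead add the at most $k+1$ cuts of Corollary 2, and the bound on the number of iterations is unchanged.

For continuous recourse functions, strong duality extends from the vertices to the entire simplex.

**Proposition 2.** *Scale $q^s$ to be integral, and let the integer $\bar\Delta\ge1$ bound in absolute value all subdeterminants of*

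$$\begin{pmatrix}W_C^s&T_C^s\\(q_C^s)^\top&0\end{pmatrix}.$$

*If $Q_s$ is continuous on $\bar X$ and $\Delta\ge2\bar\Delta^2$, then $\psi_s^\sigma=Q_s$ on $\sigma\cap\bar X$ for every admissible $\sigma$. Consequently, finitely many cuts of width at most $k+1$ describe $\operatorname{epi}Q_s$ if and only if $Q_s$ is continuous on $\bar X$.*

*Proof.* In Appendix A.6. □

### 3.2. Cut generation in polynomial time

A cover need not be listed in advance. If we allow a larger cover, a simplex can be constructed directly from $\hat x$, even when $k$ is part of the input.

**Proposition 3.** *There is an explicit integer $D_0=D_0(k,\Delta)$, with $\log D_0=O(k^3+k^2\log\Delta)$, for which the following holds. Given $\Delta$ and a rational $\hat x\in\bar X$, one can find an admissible simplex that contains $\hat x$ and has vertex denominators at most $D_0$. The running time is polynomial in the encoding lengths of $\Delta$ and $\hat x$.*

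*Proof.* In Appendix A.7. □

There are finitely many admissible simplices with vertex denominators at most $D_0$. They form a cover, since rational points are dense in $\bar X$. For this cover, Steps 3 and 4 take polynomial time apart from at most $k+1$ evaluations of each $Q_s$. No dual problem has to be solved, and the encoding length of the cut is bounded independently of $\hat x$.

## 4. Lower Bounds for Related Cut Families

This section shows that the direction of the kinks, their number, and the number of cuts are all necessary for finite exactness.

**Definition 4 (Certificates).** A *certificate* consists of finite nonempty sets $\Psi_s$, $s\in[N]$, such that every $\psi\in\Psi_s$ satisfies $\psi\le Q_s$ on $\bar X$ and

$$\min_{x\in\bar X}\Big\{c^\top x+\sum_sp_s\max_{\psi\in\Psi_s}\psi(x)\Big\}=v^*.$$

Its *size* is $\max_s|\Psi_s|$.

A master problem that reaches $v^*$ with finitely many scenario cuts, whether separate or aggregated, yields a certificate. By Theorem 2, there is always a certificate of width at most $k+1$ and size at most $K$.

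All of our lower bounds use one construction.

**Lemma 2.** *Let $\bar X=\{0,\dots,B\}^{n_1}\times[0,B]^k$, and let $g=\sum_{e\in E}\gamma_e\ell_e^+$ be a finite sum with rational weights $\gamma_e>0$. Suppose that each $\ell_e$ is affine with integer coefficients, and that its $\xi$-coefficients are at most $\Delta$ in absolute value. Then there is an SMIP with two equally likely scenarios, satisfying Assumptions 1–3 and having subdeterminant bound $\Delta$, such that $Q_1=-g$ and $Q_2=g$.*

*Proof.* In Appendix A.8. □

Call $\psi$ *separable* if it is a sum of functions of single coordinates. All cuts obtained from (3) are separable, however their multipliers are normalized or strengthened. So are linear cuts, and the reverse norm and augmented Lagrangian cuts based on the $\ell_1$-norm.

**Example 2.** Apply Lemma 2 with $n_1=0$, $k=2$, $B=\Delta=1$ and $g=(\xi_1-\xi_2)^+$. Let $c=(1/8,1/8)$. Then $v^*=0$, and the origin is the only optimal solution.

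Suppose that a certificate consists of separable functions. Since $Q_2(t,t)=0$, for every $t\in[0,1]$ some $\psi\in\Psi_1$ satisfies $\psi(t,t)\ge-t/2$. If the same $\psi$ does so for $t=a$ and $t=b>a$, then

$$-\frac{a+b}{2}\le\psi(a,a)+\psi(b,b)=\psi(a,b)+\psi(b,a)\le-(b-a).$$

Hence $b\le3a$. The values $t=4^{-i}$ therefore need pairwise different functions, contradicting finiteness.

By contrast, the two diagonals cut the square into four admissible triangles. Four barycentric cuts close the gap. ⋄

**Theorem 3.** *Let $k\ge1$ and $n_1\ge0$.*

*(i) There is an SMIP with $N=2$, $B=3$ and $\Delta=1$ that has no certificate of width at most $k$.*

*(ii) There is a constant $c_k>0$, depending only on $k$, with the following property. For all positive integers $B$ and $\Delta$, some SMIP with these parameters and $N=2$ requires size at least*

$$c_k\,2^{-w}(B+1)^{n_1}B^k\Delta^{k(k+1)}$$

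*for every certificate of width at most $w$.*

*Proof.* In Appendix A.9. □

Since $K\le(3^k(k+1))^k(B+1)^{n_1}B^k\Delta^{k(k+1)}$, part (ii) with $w=k+1$ matches Theorem 2 up to a factor depending only on $k$. No larger fixed width improves this order.

## 5. Conclusion

ReLU Lagrangian duality extends from a point to a simplex when nonanticipativity is written in barycentric coordinates. The resulting cuts have closed-form coefficients, and finitely many of them certify the optimal value. Their width is the least for which this is always possible, and their number is worst-case optimal for fixed $k$.

These results are theoretical. The multipliers (6) and the aggregation weights in (4) can be large, and we have not tested the cuts numerically. Choosing larger simplices adaptively and treating multistage problems are natural next steps.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

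Call an affine function on $\mathbb R^k$ an *$\mathcal H$-function* if it is constant or its zero set belongs to $\mathcal H$. Every $\mathcal H$-function $f$ satisfies

$$f(\xi)\ge0\quad\Longrightarrow\quad f(\eta_i)\ge0\ \text{ for all }i.\tag{8}$$

Indeed, if some $f(\eta_i)$ is negative, then none is positive, because the set is unsplit. Since all $\mu_i>0$, this gives $f(\xi)<0$.

With $z$ fixed, the slacks of $Ax\ge b$ are $\mathcal H$-functions. Hence $(z,\eta_i)\in\bar X$ for all $i$.

Drop the superscript $s$, and let $(y_Z,y_C)$ be feasible for (2) at $(z,\xi)$. Put

$$r(\eta)=h-T_Zz-W_Zy_Z-T_C\eta.$$

The constant term of $r$ is integral. The linear program $\min\{q_C^\top y':W_Cy'\ge r(\xi)\}$ is feasible, and it is bounded by Assumption 2. So $q_C$ is orthogonal to $\ker W_C$, and we may restrict the support of $y'$ to a maximal independent set $S$ of columns of $W_C$. The restricted program has an optimal vertex. This vertex is determined by a row set $R$ for which $G=W_{R,S}$ is nonsingular. If $S$ is empty, we use the convention $\det G=1$.

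Define an affine map $y(\eta)$ by keeping the integer part $y_Z$, setting $y_S(\eta)=G^{-1}r_R(\eta)$, and setting the other continuous entries to zero. We call any map of this form a *basic policy*. The rows in $R$ have zero slack. By the Schur complement formula, a row $i\notin R$ has slack

$$W_{i,S}G^{-1}r_R(\eta)-r_i(\eta)=-\frac1{\det G}\det\begin{pmatrix}G&r_R(\eta)\\W_{i,S}&r_i(\eta)\end{pmatrix}.$$

The last determinant is affine in $\eta$ with an integer constant term. Up to sign, its coefficients are subdeterminants of $[W_C\ \ T_C]$ that use exactly one column of $T_C$. Thus every slack is an $\mathcal H$-function.

By (8), $y(\eta_i)$ is feasible at $(z,\eta_i)$ for all $i$. Therefore

$$q_Z^\top y_Z+q_C^\top y_C\ge q^\top y(\xi)=\sum_i\mu_i\,q^\top y(\eta_i)\ge\sum_i\mu_iQ_s(z,\eta_i).$$

Minimizing over $(y_Z,y_C)$ proves the lemma. □

### A.2. Proof of Corollary 1

For $x=(z,\xi)\in\bar X$, put $t=D\Delta\|x-\hat x\|_1$. Since the value of (3) is at most $Q_s(\hat x)$, it suffices to prove

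$$Q_s(x)\ge(1-t)Q_s(\hat x)+tL.$$

This is clear if $t=0$ or $t\ge1$. Otherwise $z=\hat z$, and we put $\eta=\hat\xi+(\xi-\hat\xi)/t$. Every hyperplane of $\mathcal H$ that misses $\hat\xi$ satisfies

$$|a^\top\hat\xi-\beta|\ge1/D=\Delta\|\eta-\hat\xi\|_1\ge|a^\top(\eta-\hat\xi)|.$$

So $\{\hat\xi,\eta\}$ is unsplit. Applying Lemma 1 to $\xi=(1-t)\hat\xi+t\eta$ gives the inequality. □

### A.3. Proof of Theorem 1

Put $\nu(x)=\sum_j\lambda_j(x)^-$, so that $\sum_j\lambda_j(x)^+=1+\nu(x)$. Let $U$ be a unit cube containing $u_0,\dots,u_k$. Measured from the lower corner of $U$, each coordinate of $\sum_j\lambda_j(x)u_j$ lies in $[-\nu(x),1+\nu(x)]$. Hence

$$\operatorname{dist}_\infty\Big(\sum_j\lambda_j(x)u_j,\ U\Big)\le\nu(x).\tag{9}$$

*Choice of $\Gamma$.* Let $\mathcal H'$ consist of $\mathcal H$ and the $k+1$ hyperplanes $\{\xi:\lambda_j(\hat z,\xi)=0\}$. By (9), only finitely many vertices $\eta$ of $\mathcal H'$ have $\nu(\hat z,\eta)<1$. We may therefore choose $\Gamma\ge1$ such that

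$$\nu(\hat z,\eta)=0\quad\text{or}\quad\nu(\hat z,\eta)\ge1/\Gamma\qquad\text{for every vertex }\eta\text{ of }\mathcal H'.\tag{10}$$

We prove (i) and (ii) for any such $\Gamma$. Write $\psi=\psi_s^\sigma$ and $\bar\pi=\max_j\pi_j^+\ge0$.

*Part (i).* For every $x$,

$$\psi(x)\le L+\bar\pi(1+\nu(x))-(1+\Gamma)\bar\pi\nu(x)=L+\bar\pi\,(1-\Gamma\nu(x)).$$

Thus $\psi(x)\le Q_s(x)$ whenever $x\in\bar X$ and $\nu(x)\ge1/\Gamma$. If $x\in\sigma\cap\bar X$, then Lemma 1 gives

$$\psi(x)=\sum_{j\in J}\lambda_j(x)Q_s(v_j)\le Q_s(x).\tag{11}$$

Now let $x=(z,\xi)\in\bar X$ be arbitrary.

*Case 1: $z\ne\hat z$.* By uniqueness of expansions in base $B+2$, the coefficient of $e_1$ in (4) is a nonzero multiple of $B+2$. So the first coordinate of $\sum_j\lambda_j(x)u_j$ is at least $B+2$ or at most $-2$. The cube $U$ meets $[0,B]^k$ and hence lies in $[-1,B+1]^k$. By (9), $\nu(x)\ge1$, and so $\psi(x)\le Q_s(x)$.

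*Case 2: $z=\hat z$.* The point $\xi$ lies in the relative interior of a face $F$ of $\mathcal H'$. This face is an unsplit polytope on which $\psi(\hat z,\cdot)$ is affine. Write $\xi=\sum_i\mu_i\eta_i$ as a convex combination of the vertices of $F$ with positive weights. By Lemma 1, each $(\hat z,\eta_i)$ is feasible. By (10), each either lies in $\sigma$ or has $\nu\ge1/\Gamma$, so the cut is valid there. Lemma 1 now yields

$$Q_s(x)\ge\sum_i\mu_iQ_s(\hat z,\eta_i)\ge\sum_i\mu_i\psi(\hat z,\eta_i)=\psi(x).$$

*Part (ii).* For arbitrary multipliers, evaluate the inner objective of (5) at the points $v_j$, $j\in J$, and average with weights $\lambda_j(\hat x)$. The multiplier terms cancel. Hence the value of (5) is at most $\sum_{j\in J}\lambda_j(\hat x)Q_s(v_j)$, which equals $\psi(\hat x)$ by (11). For the multipliers (6), the inner objective equals $Q_s(x)-\psi(x)+\psi(\hat x)$. By (i), this is at least $\psi(\hat x)$.

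*Part (iii).* We verify (10) for the stated $\Gamma$. Let $\eta$ be a vertex of $\mathcal H'$ with $0<\nu(\hat z,\eta)<1$. By (9), $\|\eta-u_j\|_\infty\le2$ for all $j$.

Choose $k$ hyperplanes of $\mathcal H'$ that intersect only in $\eta$. In barycentric coordinates, each has the form $\lambda_j=0$ or

$$\sum_j(a^\top u_j-\beta)\lambda_j=0,\qquad\text{where }\ |a^\top u_j-\beta|=|a^\top(u_j-\eta)|\le2k\Delta.$$

Add $\sum_j\lambda_j=1$ as the first equation. This gives a nonsingular system with matrix $P$, right-hand side $(1,0,\dots,0)^\top$, and solution $\lambda(\hat z,\eta)$. The Leibniz formula gives $|\det P|\le(k+1)!\,(2k\Delta)^k$.

Column $j$ of $P$ becomes integral when multiplied by the denominator of $u_j$. So every nonzero $k\times k$ minor of $P$ has absolute value at least $D^{-k}$. By Cramer's rule, every nonzero $\lambda_j(\hat z,\eta)$ has absolute value at least $1/((k+1)!\,(2k\Delta D)^k)$. This proves (10).

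*The last assertion.* By Lemma 1, the polytope $\{\xi:(\hat z,\xi)\in\bar X\}$ is a finite union of faces of $\mathcal H$. The faces of the same dimension as the polytope have a closed and dense union, so one of them, $F$, contains $\hat\xi$. Extend $\hat\xi$ to a maximal affinely independent subset of $F$. Then extend it to an affine basis of $\mathbb R^k$ using points of a cell that contains $F$. This basis defines the required simplex. □

### A.4. Proof of Corollary 2

Each $\sigma_j$ lies in $\sigma$, contains $\hat x$, and has affinely independent vertices because $\lambda_j(\hat x)>0$. So it is admissible, and its cut is tight at $\hat x$.

Given $x\in\sigma$, let $j$ attain $t=\min\{\lambda_i(x)/\lambda_i(\hat x):\lambda_i(\hat x)>0\}$. Then

$$x=t\hat x+\sum_{i\ne j}\big(\lambda_i(x)-t\lambda_i(\hat x)\big)v_i\in\sigma_j.$$

Finally, both cuts are affine on $\sigma_j\cap\bar X$. At each vertex of this set, $\psi_s^{\sigma_j}=Q_s\ge\psi_s^\sigma$. □

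### A.5. Proof of Theorem 2

*Part (i).* We use the standard pulling construction. Choose a vertex $u(F)$ of every face $F$ of $\mathcal H$. Each face $F$ of positive dimension is the union of the pyramids with apex $u(F)$ over those facets of $F$ that miss $u(F)$. By induction on dimension, every cell is covered by simplices

$$\operatorname{conv}\{u(F_0),\dots,u(F_k)\},$$

where $F_0\subset\dots\subset F_k$ is a chain of faces with $\dim F_i=i$ and $u(F_i)\notin F_{i-1}$. These simplices are full-dimensional and unsplit. By Cramer's rule, their vertices have denominators at most $k!\,\Delta^k$.

We count the chains inside one unit cube with integer corners. Let $H$ be the number of hyperplanes of $\mathcal H$ that meet the cube. Each $a$ admits at most $k\Delta+1$ values of $\beta$, and $\pm(a,\beta)$ define the same hyperplane. Hence $2H\le(2\Delta+1)^k(k\Delta+1)$.

The affine hull of $F_{i-1}$ is the intersection of that of $F_i$ with one of these hyperplanes. So there are at most $H^k$ sequences of affine hulls. Such a sequence determines $F_0$, and it leaves at most two choices for $F_i$ once $F_{i-1}$ is known. The cube therefore contains at most $(2H)^k$ chains.

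Apply this construction to the $B^k$ unit cubes of $[0,B]^k$ and the $(B+1)^{n_1}$ values of $\hat z$. Discarding the simplices that miss $\bar X$ leaves a cover of size at most $K$.

*Part (ii).* Validity gives $\Phi\le\mathcal Q$ on $\bar X$, and hence one inclusion. Conversely, let $x\in\bar X$ and choose $\sigma\in\Sigma$ containing $x$. By (11),

$$x=\sum_{j\in J}\lambda_j(x)v_j,\qquad\sum_sp_s\psi_s^\sigma(x)=\sum_{j\in J}\lambda_j(x)\mathcal Q(v_j).\tag{12}$$

Thus $(x,\theta)\in\operatorname{conv}(\operatorname{epi}\mathcal Q)$ whenever $\theta\ge\Phi(x)$.

*Part (iii).* Each master problem attains its minimum, since $\bar X$ is compact and the cuts are continuous. Validity gives $lb\le v^*\le ub$ throughout. If $\hat x$ lies in a simplex used earlier, then (12) yields

$$lb\ge\sum_{j\in J}\lambda_j(\hat x)\big(c^\top v_j+\mathcal Q(v_j)\big)\ge ub,$$

and the algorithm stops. So no simplex is used twice. □

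### A.6. Proof of Proposition 2

Fix $\hat z$ and drop the superscript $s$. By Appendix A.1, $Q_s(\hat z,\eta)$ is the infimum of $q^\top y(\eta)$ over the basic policies that are feasible at $\eta$. The cost of a basic policy satisfies

$$(\det G)\,q^\top y(\eta)=(\det G)\,q_Z^\top y_Z-\det\begin{pmatrix}G&r_R(\eta)\\q_S^\top&0\end{pmatrix}.$$

The right-hand side has an integer constant term and integer $\eta$-coefficients bounded by $\bar\Delta$. These coefficients do not depend on $y_Z$. This has two consequences.

First, for fixed $\eta$ the costs lie in a finite union of translates of discrete subgroups of $\mathbb R$. The infimum is therefore attained.

Second, the difference of two policy costs is an $\mathcal H$-function. Indeed, multiplying it by both basis determinants gives an integral affine function whose $\eta$-coefficients are bounded by $2\bar\Delta^2$.

Let $F=\{\eta:(\hat z,\eta)\in\sigma\cap\bar X\}$. Since $F$ is convex and unsplit, every $\mathcal H$-function has constant sign on its relative interior. Throughout that relative interior, the same basic policies are feasible and their costs are ordered in the same way. So one policy is optimal there, and $Q_s(\hat z,\cdot)$ is affine there. By continuity, it is affine on $F$. It agrees with $\psi_s^\sigma$ at the vertices of $F$, and hence on all of $F$.

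Since $\Delta$ may always be enlarged, a cover from Theorem 2(i) gives a finite description of $\operatorname{epi}Q_s$. Conversely, a maximum of finitely many ReLU cuts is continuous. □

### A.7. Proof of Proposition 3

We use the simultaneous approximation theorem of Lenstra et al. (1982). Given $\alpha\in\mathbb Q^{m}$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time an integer $\kappa$ and a vector $g\in\mathbb Z^m$ with

$$\|\kappa\alpha-g\|_\infty\le\varepsilon,\qquad1\le\kappa\le2^{m(m+1)/4}\varepsilon^{-m}.$$

Set

$$M=2k\Delta+3,\qquad\bar\kappa=2^{(k+1)^2}M^{k+1},\qquad D_0=(M\bar\kappa)^{k+1}.$$

Integer translations preserve $\mathcal H$ and denominators, so we may assume $\hat\xi\in[0,1)^k$. Index the coordinates of $\mathbb R^{k+1}$ by $0,\dots,k$.

*Decomposition.* Following Frank and Tardos (1987), start from $r_0=(1,\hat\xi)$. While $r_i\ne0$, apply the theorem to $r_i/\|r_i\|_\infty$ with $\varepsilon=1/M$. This gives $\kappa_i\le\bar\kappa$ and $g_i$. Put

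$$t_i=\|r_i\|_\infty/\kappa_i,\qquad r_{i+1}=r_i-t_ig_i.$$

Integer coordinates of $r_i/t_i$ are matched exactly by $g_i$. Hence $g_i$ vanishes wherever $r_i$ does, and $\|g_i\|_\infty=\kappa_i$. Choose as the *pivot* of step $i$ a coordinate at which $|r_i|$ is largest. At this coordinate $g_i$ is nonzero, while all later residuals and all later vectors $g_{i'}$ vanish. The pivot of step $0$ is coordinate $0$.

The process therefore ends within $k+1$ steps. Each step multiplies the denominator of the residual by at most $\bar\kappa$ and decreases its norm, so the total time is polynomial.

Append the unit vectors of the nonpivot coordinates, each with $\kappa_i=1$ and $t_i=0$. We obtain linearly independent integer vectors $g_0,\dots,g_k$ with

$$r_0=\sum_{i=0}^kt_ig_i,\qquad t_{i+1}\kappa_{i+1}\le t_i/M.$$

*The simplex.* Define $\tau_0=1$, $\tau_{i+1}=\tau_i/(M\kappa_{i+1})$ and $U_j=\sum_{i\le j}\tau_ig_i$. The ratios $\delta_i=t_i/\tau_i$ are nonnegative and nonincreasing. With $\delta_{k+1}=0$,

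$$r_0=\sum_{j=0}^k(\delta_j-\delta_{j+1})U_j.$$

Each $U_j$ has zeroth coordinate $\kappa_0$, so we can write $U_j=\kappa_0(1,u_j)$. The points $u_j$ are affinely independent, and their convex hull contains $\hat\xi$. Since $U_j/\tau_j$ is integral, $u_j$ has denominator at most $\kappa_0/\tau_j\le D_0$.

*The simplex is unsplit.* Take a hyperplane of $\mathcal H$ with $|\beta|\le k\Delta+1$, and put $f=(-\beta,a)$. Then $\|f\|_1\le M-2$. Let $l$ be the first index with $f^\top g_l\ne0$. We have

$$\sum_{i>l}\tau_i|f^\top g_i|\le(M-2)\sum_{i>l}\frac{\tau_{i-1}}M\le\frac{M-2}{M-1}\,\tau_l<\tau_l\,|f^\top g_l|.$$

So $f^\top U_j$ is zero for $j<l$ and has the sign of $f^\top g_l$ for $j\ge l$. This hyperplane does not split the simplex.

Finally, suppose that a hyperplane with $|\beta|>k\Delta+1$ splits the simplex. Since $|a^\top\hat\xi|\le k\Delta$, the parallel hyperplane with right-hand side $\operatorname{sign}(\beta)(k\Delta+1)$ also splits it. We have just excluded this. □

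### A.8. Proof of Lemma 2

Choose an integer $M$ with $|\ell_e|\le M$ on $\bar X$ for all $e$. With continuous variables $y_e$, define

$$Q_1(x)=\min\Big\{\sum_e\gamma_ey_e:\ y_e\ge-\ell_e(x)-M(1-\zeta_e),\ \ y_e\ge-M\zeta_e,\ \ \zeta_e\in\{0,1\}\Big\},$$

$$Q_2(x)=\min\Big\{\sum_e\gamma_ey_e:\ y_e\ge\ell_e(x),\ \ y_e\ge0\Big\}.$$

In the first problem, the least feasible $y_e$ is $-\ell_e(x)$ if $\zeta_e=1$ and $0$ if $\zeta_e=0$. Hence $Q_1=-g$ and $Q_2=g$, and Assumptions 1–3 hold.

In both problems, every row of $W_C$ is zero or a unit vector. Each $y_e$ occurs in two rows, one of which vanishes in $T_C$. Expand a subdeterminant along its single column from $T_C$. At most two cofactors are nonzero, and they equal $\pm1$. If there are two, they belong to the two rows of the same $y_e$. So the subdeterminant is zero or, up to sign, an entry of $T_C$. □

### A.9. Proof of Theorem 3

We apply Lemma 2 with $c=0$, so that $v^*=0$. In any certificate, $\max\Psi_1\le-g$, $\max\Psi_2\le g$, and the sum of these two functions is nonnegative. Therefore

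$$\max_{\psi\in\Psi_1}\psi=-g\quad\text{on }\bar X.\tag{13}$$

*Part (i).* Take $B=3$ and $g=\sum_{i\in[k]}\big((1-\xi_i)^++(\xi_i-2)^+\big)$. Suppose that a certificate has width at most $k$, and restrict all functions to $z=0$.

By (13), the finitely many closed zero sets of the functions in $\Psi_1$ cover $[1,2]^k$. So some $\psi\in\Psi_1$ vanishes on a nonempty open subset of $(1,2)^k$. Choose $\xi^0$ in this subset and off the kink hyperplanes of $\psi$.

The closed sides of these hyperplanes that contain $\xi^0$ intersect in a polyhedron $P$. The function $\psi$ is affine on $P$ and vanishes near $\xi^0$, so it vanishes on $P$. A system of at most $k$ homogeneous weak linear inequalities in $\mathbb R^k$ has a nonzero solution. Hence $P$ contains a ray from $\xi^0$. This ray meets $[0,3]^k\setminus[1,2]^k$, where $\psi=0>Q_1$. This contradicts validity.

*Part (ii).* For each hyperplane of $\mathcal H$ that meets $[0,B]^k$, choose one defining pair $(a,\beta)$ with $\|a\|_\infty\le\Delta$. Set

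$$g(z,\xi)=\sum_{(a,\beta)}(a^\top\xi-\beta)^++\sum_{i\in[n_1]}\sum_{j\in[B]}(B+1)^{-i}\big(\xi_1+B(z_i-j)\big)^+.$$

For fixed $z$, this function is affine on every cell of $\mathcal H$ in $[0,B]^k$.

The first sum has an integral gradient in each cell, and these gradients are pairwise distinct. Indeed, let $\xi$ and $\xi'$ be interior points of different cells. The inner product of the gradient difference with $\xi-\xi'$ is the sum of $|a^\top(\xi-\xi')|$ over the separating hyperplanes, which is positive.

The second sum has $\xi$-gradient $\big(\sum_i(B+1)^{-i}z_i\big)e_1$. This coefficient lies in $[0,1)$ and determines $z$. Hence different pairs of a vector $z$ and a cell give different $\xi$-gradients of $g$.

A function of width at most $w$ has at most $2^w$ affine pieces. By (13), for each such pair, some piece of some $\psi\in\Psi_1$ agrees with $-g(z,\cdot)$ on a subset of the cell of positive volume. That piece has the same $\xi$-gradient as $-g$ there. If $C$ denotes the number of cells in $[0,1]^k$, it follows that

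$$2^w|\Psi_1|\ge(B+1)^{n_1}B^kC.$$

It remains to prove $C\ge c_k\Delta^{k(k+1)}$. We compare cells with vertices and then count the vertices.

*Cells and vertices.* Let $V$ be the number of vertices of $\mathcal H$ in $[0,1]^k$. Fix a linear function $f$ with rationally independent coefficients. It has a unique minimizer on every cell.

Given a vertex $u$, choose $k$ hyperplanes through $u$ with independent normals. They divide $\mathbb R^k$ into $2^k$ cones with rational edge directions. On one of these cones, $f$ is minimized at $u$. That cone is a union of cells, so $u$ is the minimizer on some cell.

The map from cells to their minimizers is thus onto the vertices, and it commutes with integer translations. Each class of vertices modulo $\mathbb Z^k$ has at most $2^k$ members in $[0,1]^k$. Hence $C\ge2^{-k}V$.

*Counting vertices.* We use Theorem 3 of Bárány et al. (2001). For a constant $c'_k>0$ and all sufficiently large $\Delta$, at least $c_k'\Delta^{k(k+1)}$ different $k$-dimensional linear subspaces of $\mathbb R^{k+1}$ are spanned by integer vectors of Euclidean norm at most $\Delta$.

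This family of subspaces is invariant under the $2^{k+1}(k+1)!$ signed permutations of the coordinates. Every orbit contains a subspace with a normal vector $(1,\xi)$, where $\xi\in[0,1]^k$. Its $k$ spanning vectors $(-\beta_i,a_i)$ satisfy $a_i^\top\xi=\beta_i$. The vectors $a_i$ are independent, because a linear relation among them would also hold among the $\beta_i$. So $\xi$ is a vertex of $\mathcal H$, and different orbits give different vertices. Therefore

$$V\ge\frac{c_k'\,\Delta^{k(k+1)}}{2^{k+1}(k+1)!}$$

for all sufficiently large $\Delta$. Since $C\ge1$, decreasing $c_k$ covers the finitely many remaining values of $\Delta$. □
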